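\documentclass[english,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Convexity Proof of Unimodality in\\Rotated Eigenstructure Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of finding the axis through two sources with an unknown
energy profile is revisited. Chen and Mitra rotate the coordinates so
as to maximize the share of the nuclear norm of the observation matrix
that is carried by its top singular value. Their main structural
theorem states that this share is unimodal in the angle. A short proof
of the theorem is given. The log-odds of the share is a sum of two
values of one function, at points whose sum is fixed, and the
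hypothesis makes that function convex. The proof needs no symmetry or
monotonicity of the profile. It also yields a necessary and sufficient
condition and extends to unequal source powers. For a single source, a
deterministic localization error bound is obtained from the triangle
inequality.
\end{abstract}

\section{Introduction}

Energy-based localization usually starts from a law relating received
power to range \cite{SheHu,MeeMitNar}. Under water, such a law is hard
to calibrate, and methods that use only the shape of the field are
attractive.

One such method arranges the measurements in a matrix, completes it,
and reads the position of a single source from the dominant singular
vectors \cite{ChoMit,ChoKum}. Chen and Mitra \cite{CM17} treated two
sources by rotating the coordinates until the matrix has rank one.
Their unimodality theorem \cite[Theorem 2]{CM17} is what allows this
rotation to be found by bisection. It reappears in
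\cite[Theorem 4]{CM19}, for squared singular values, under the same
hypothesis and still for equal powers. Rotation was later used to
count sources \cite{Zhang}.

This paper focuses on the proof of that theorem. The argument in
\cite{CM17} has four parts: a singular value decomposition (SVD), a
monotonicity lemma for the autocorrelation, the differentiation of a
quotient of four integrals, and a sign estimate that combines the
lemma with the hypothesis. We keep the SVD, which is a single
identity. The other three parts are replaced by the fact that an
increasing convex function of a convex function is convex. The
underlying principle, that $F(z)+F(c-z)$ decreases towards the
midpoint for convex $F$, is the simplest case of Schur convexity
\cite{MOA}. We know of no earlier use of it for this problem.

The contributions are the following:
\begin{itemize}
\item We prove the unimodality theorem in full, with fewer assumptions
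on the profile. The proof, in Appendix~\ref{app:main}, uses no lemma.
It also identifies the exact condition for the conclusion and leads to
the case of unequal powers.
\item As a complement, we give a short proof of the perturbation bound
behind the single source result \cite[Theorem 1]{CM17}. We do not
establish the rate $n^{-3}$ stated there, whose derivation has a
scaling inconsistency described in Section~\ref{sec:rate}.
\end{itemize}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:single}
and~\ref{sec:double}, which are independent of each other, treat one
and two sources. Section~\ref{sec:examples} gives examples and
Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{System Model}
\label{sec:model}

There are $K\in\{1,2\}$ sources at positions
$(x_k^{\text{S}},y_k^{\text{S}})$. Write
$u_k(x)=u(x-x_k^{\text{S}})$ and $v_k(y)=u(y-y_k^{\text{S}})$. The
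power field is $h(x,y)=\alpha\sum_k u_k(x)v_k(y)$, with $\alpha>0$.
In \cite{CM17}, the characteristic function $u$ satisfies
\begin{enumerate}
\item[a)] $u\geq0$,
\item[b)] $u(-x)=u(x)$,
\item[c)] $u'(x)<0$ for $x>0$,
\item[d)] $|u'|<K_u$,
\item[e)] $\|u\|=1$.
\end{enumerate}
Norms and inner products are those of $L^2(\mathbb{R})$.

The analysis in \cite{CM17} takes the observation area large enough
and the grid fine enough to replace sums over the grid by integrals
over $\mathbb{R}$ (assumptions A1 and A2 there). We make that
replacement once, at the outset. The ideal observation matrix is then
the operator
\begin{equation}
\mathbf{H}=\alpha\sum_{k=1}^{K}u_k\otimes v_k,\qquad
(f\otimes g)w=\langle g,w\rangle f.
\label{eq:H}
\end{equation}

The autocorrelation $\tau(t)=\int u(x)u(x-t)\,dx$ is even, and
$\tau(0)=1$. Properties a) and e) give
\begin{equation}
0\leq\tau(t)<1\qquad(t\neq0),
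\label{eq:range}
\end{equation}
because $2-2\tau(t)=\|u-u(\cdot-t)\|^2$ and a nonzero
square-integrable function is not periodic.

\section{Reflection Analysis for\\Single Source Localization}
\label{sec:single}

\subsection{Error of the Location Estimator}

Assume a)--e). Let $\hat u=u_1+e\in L^2(\mathbb{R})$ be an estimate of
$u_1$, and let $(J_tw)(x)=w(t-x)$. The estimator of \cite{CM17} is
$\hat x_1^{\text{S}}=\hat t/2$, where $\hat t$ is a maximizer of the
reflected correlation $\hat R(t)=\langle\hat u,J_t\hat u\rangle$. Its
error can be measured through $\tau$, by the following fact from
\cite{CM17}, which we reprove in one line.

\begin{lem}[Monotonicity]
\label{lem:mono}
If $0\leq s<t$, then $\tau(s)>\tau(t)$.
\end{lem}

Maximizing $\hat R$ amounts to minimizing the distance from $\hat u$
to its reflection, a criterion studied for images in \cite{BHP}. This
view gives the next bound.

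\begin{thm}[Deterministic error bound]
\label{thm:single}
Every maximizer $\hat t$ gives
\begin{equation}
1-\tau\big(2|\hat x_1^{\text{S}}-x_1^{\text{S}}|\big)\leq8\|e\|^2.
\label{eq:single}
\end{equation}
The constant $8$ may be replaced by $4C_e$ if $\|\hat u\|=1$ and
\begin{equation}
|\langle u_1,J_te\rangle|\leq C_e|\langle u_1,e\rangle|
\quad\text{for all }t.
\label{eq:Ce}
\end{equation}
Moreover, let $\hat u$ be a dominant unit left singular vector of
$\sigma u_1\otimes v_1+\mathbf{E}$, where
$\|\mathbf{E}\|_{\mathrm{F}}\leq\delta<\sigma/2$, with its sign chosen
so that $\langle u_1,\hat u\rangle\geq0$. Then
\begin{equation}
\|e\|\leq\arcsin\frac{\delta}{\sigma-\delta}.
\label{eq:wedin}
\end{equation}
\end{thm}

Condition (\ref{eq:Ce}) is the continuum form, for all shifts, of
assumption (9) in \cite{CM17}, which is supported there by simulation.
The bound (\ref{eq:single}) does not need it. Inequality
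(\ref{eq:wedin}) is a standard estimate of Wedin type \cite{Wedin}.

\subsection{Dependence on the Number of Samples}
\label{sec:rate}

For an $n\times n$ grid on a square of side $L$, with about
$Cn(\log n)^2$ samples, \cite{CM17} derives from \cite{CanPla} the
completion error bound
\[
\delta^2\leq(32+o(1))\,\alpha^2u(0)^2K_u^2L^6n^{-3}
\]
and takes $\sigma=\alpha$. With these two inputs and (\ref{eq:Ce}),
Theorem~\ref{thm:single} bounds the left side of (\ref{eq:single}) by
\[
(128+o(1))\,C_eu(0)^2K_u^2L^6n^{-3}.
\]
By Lemma~\ref{lem:mono}, this is the bound of
\cite[Theorem 1]{CM17}, with the same constant.

The two inputs, however, use different scales. The bound on $\delta$
concerns the matrix with entries $(L/n)^2h(x_i,y_j)$. By a Riemann
sum, the singular value of that rank-one matrix is approximately
$\alpha L/n$ rather than $\alpha$. With this value, the same
calculation gives only order $n^{-1}$. We neither prove nor disprove
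the rate $n^{-3}$. The later paper \cite{CM19} scales the entries by
$L/n$ and states different rates. The two source theorem concerns a
ratio of singular values and is unaffected.

\section{Convexity Analysis for\\Double Source Localization}
\label{sec:double}

In this section only a) and e) are assumed.

\subsection{Rotation of the Observation Matrix}

Let the sources be a distance $D>0$ apart, and let $\theta^*$ be a
rotation that makes a coordinate axis parallel to the line through
them. As in \cite[Lemma 4]{CM17}, let $\mathbf{H}_\theta$ be
(\ref{eq:H}) formed from the source coordinates in the frame rotated
by $\theta$.\footnote{This is the object analyzed in the proof in
\cite{CM17}. For Gaussian $u$ it is exactly the rotated field. For
other $u$, the product form in each frame is part of the model. A
matrix obtained by rearranging finitely many measured entries takes
only finitely many values as $\theta$ varies, so strict monotonicity
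must refer to the ideal matrix, as \cite{CM19} makes explicit.} With
$\lambda_1\geq\lambda_2\geq0$ its two largest singular values, the
alignment metric is
\[
\rho(\theta)=\frac{\lambda_1}{\|\mathbf{H}_\theta\|_*}
=\frac{\lambda_1}{\lambda_1+\lambda_2}.
\]

The squared offsets between the sources along the two rotated axes
are, in some order, $z$ and $D^2-z$, where
\[
z=D^2\sin^2(\theta-\theta^*).
\]
Their sum is fixed, which suggests using squared distance as the
variable. Define
\[
\phi(r)=\tau(\sqrt r),\qquad F(r)=\artanh\phi(r).
\]
By (\ref{eq:range}), $F(r)$ is finite and nonnegative for $r>0$.

\subsection{The Unimodal Property}

\begin{defn}[Unimodality \cite{CM17}]
A function is unimodal on an interval if, for some point $x_0$, its
derivatives at any two points on opposite sides of $x_0$ have a
negative product.
\end{defn}

\begin{thm}[Unimodality for two sources \cite{CM17}]
\label{thm:main}
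Suppose that
\begin{equation}
s\,\tau'(t)>t\,\tau'(s)\qquad\text{for all }0<s<t.
\label{eq:cond}
\end{equation}
Then $\rho(\theta^*)=1$ and
\begin{equation}
\begin{aligned}
\rho'(\theta)&>0\quad\text{on }(\theta^*-\tfrac{\pi}{4},\theta^*),\\
\rho'(\theta)&<0\quad\text{on }(\theta^*,\theta^*+\tfrac{\pi}{4}).
\end{aligned}
\label{eq:signs}
\end{equation}
Thus $\rho$ is unimodal on
$(\theta^*-\frac{\pi}{4},\theta^*+\frac{\pi}{4})$, strictly increasing
before $\theta^*$ and strictly decreasing after it.
\end{thm}

The reason is that (\ref{eq:cond}) says exactly that $\phi$ is
strictly convex, while the log-odds of $\rho$ equals $F(z)+F(D^2-z)$.

\subsection{Exact Condition and Unequal Powers}

The proof uses (\ref{eq:cond}) only to make $F$ strictly convex, and
nothing less will do.

\begin{cor}[Exact condition]
\label{cor:exact}
Let $\tau$ be differentiable on $(0,\infty)$. Then (\ref{eq:signs})
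holds for every $D>0$ if and only if $F$ is strictly convex on
$(0,\infty)$.
\end{cor}

The equal power assumption of \cite{CM17,CM19} can also be dropped.

\begin{cor}[Unequal powers]
\label{cor:unequal}
Let $F$ be differentiable and strictly convex, as it is under
(\ref{eq:cond}). Then the conclusions of Theorem~\ref{thm:main} hold
for
$\mathbf{H}_\theta=\alpha_1u_1\otimes v_1+\alpha_2u_2\otimes v_2$,
for all $\alpha_1,\alpha_2>0$.
\end{cor}

The metric $\lambda_1^2/(\lambda_1^2+\lambda_2^2)$ of \cite{CM19} has
twice the log-odds of $\rho$, so these statements hold for it as well.

\section{Examples}
\label{sec:examples}

Consider the two profiles discussed in \cite{CM17}. For the Gaussian
$u(x)=(2\gamma/\pi)^{1/4}e^{-\gamma x^2}$, the function
$\phi(r)=e^{-\gamma r/2}$ is strictly convex. For the Laplacian
$u(x)=\sqrt\gamma e^{-\gamma|x|}$, we have
$\phi(r)=(1+\gamma\sqrt r)e^{-\gamma\sqrt r}$, whose derivative
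$-\frac12\gamma^2e^{-\gamma\sqrt r}$ is strictly increasing. In both
cases $\rho$ is unimodal for every separation and every power ratio.

\section{Conclusions}
\label{sec:conclusion}

Rotation redistributes a fixed squared distance between the two axes,
and each axis contributes a convex function of its share to the
log-odds of the alignment metric. This proves the unimodality theorem
of Chen and Mitra, gives the exact condition for it, and leads to the
case of unequal powers. For one source, a deterministic error bound
was proved, while the sampling rate $n^{-3}$ is not settled here.

\appendices

\section{Proof of Lemma \ref{lem:mono}}

Expanding the product shows that $2\tau(s)-2\tau(t)$ equals
\[
\int\big[u(x)-u(x-s-t)\big]\big[u(x-s)-u(x-t)\big]\,dx.
\]
By b) and c), both brackets have the sign of $\frac{s+t}{2}-x$, so the
integral is positive.\hfill$\square$

\section{Proof of Theorem \ref{thm:single}}

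Put $t^*=2x_1^{\text{S}}$. Each $J_t$ is a self-adjoint isometry. By
b), $J_{t^*}u_1=u_1$ and $\langle u_1,J_tu_1\rangle=\tau(t-t^*)$.
Since $\|\hat u-J_t\hat u\|^2=2\|\hat u\|^2-2\hat R(t)$,
\begin{equation}
\|\hat u-J_{\hat t}\hat u\|\leq\|\hat u-J_{t^*}\hat u\|
=\|e-J_{t^*}e\|\leq2\|e\|.
\label{eq:reflect}
\end{equation}
The triangle inequality gives $\|u_1-J_{\hat t}u_1\|\leq4\|e\|$, and
squaring yields (\ref{eq:single}).

If $\|\hat u\|=1$, then $2\langle u_1,e\rangle=-\|e\|^2$. Using
(\ref{eq:reflect}) on the left and (\ref{eq:Ce}) on the right,
\[
1-2\|e\|^2\leq\hat R(\hat t)\leq\tau(\hat t-t^*)+(C_e+1)\|e\|^2.
\]
This gives the constant $C_e+3$. Unless $e=0$, taking $t=t^*$ in
(\ref{eq:Ce}) shows $C_e\geq1$, so $C_e+3\leq4C_e$.

Finally, let $(\hat\sigma,\hat u,\hat v)$ be the dominant singular
triple, and let $\beta\in[0,\frac{\pi}{2}]$ be the angle between $u_1$
and $\hat u$. Then $\hat\sigma\geq\sigma-\delta$ and
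$\hat\sigma\hat u=\sigma\langle v_1,\hat v\rangle u_1+\mathbf{E}\hat v$.
The component orthogonal to $u_1$ gives
$\hat\sigma\sin\beta\leq\delta$. As
$\|e\|=2\sin(\beta/2)\leq\beta$, (\ref{eq:wedin})
follows.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The overlaps $a=\langle u_1,u_2\rangle$ and $b=\langle v_1,v_2\rangle$
are $\phi(z)$ and $\phi(D^2-z)$, in some order. As in \cite{CM17},
write
\[
\tfrac{2}{\alpha}\mathbf{H}_\theta
=(u_1+u_2)\otimes(v_1+v_2)+(u_1-u_2)\otimes(v_1-v_2).
\]
The sum and difference of two unit vectors are orthogonal, so
$\lambda_{1,2}=\alpha\sqrt{(1\pm a)(1\pm b)}$. At $\theta^*$ one
overlap is $1$, and hence $\rho=1$. For
$0<|\theta-\theta^*|<\frac{\pi}{4}$ we have $0<z<D^2-z$, and
$\artanh x=\frac12\log\frac{1+x}{1-x}$ gives
\begin{equation}
\log\frac{\rho}{1-\rho}=\log\frac{\lambda_1}{\lambda_2}
=F(z)+F(D^2-z).
\label{eq:logit}
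\end{equation}

Since $\phi'(t^2)=\tau'(t)/(2t)$, condition (\ref{eq:cond}) says that
$\phi$ is strictly convex. So is $F$, because $\artanh$ is convex and
strictly increasing on $[0,1)$. The right side of (\ref{eq:logit})
therefore has $z$-derivative $F'(z)-F'(D^2-z)<0$. As $dz/d\theta$ has
the sign of $\theta-\theta^*$, this proves
(\ref{eq:signs}).\hfill$\square$

\section{Proofs of Corollaries \ref{cor:exact} and \ref{cor:unequal}}

\subsection{Exact Condition}

Sufficiency was shown in Appendix~\ref{app:main}. Conversely, given
$0<r<r'$, take $D^2=r+r'$ and the angle
$\theta\in(\theta^*,\theta^*+\frac{\pi}{4})$ at which $z=r$. Identity
(\ref{eq:logit}) does not depend on (\ref{eq:cond}), and it turns
$\rho'(\theta)<0$ into $F'(r)<F'(r')$.\hfill$\square$

\subsection{Unequal Powers}

At $\theta^*$ the rank is one, so $\rho=1$. Let $0<z<D^2/2$. In
orthonormal bases of the spans of $u_1,u_2$ and of $v_1,v_2$, the
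operator is the $2\times2$ matrix
$\mathbf{U}\operatorname{diag}(\alpha_1,\alpha_2)\mathbf{V}^{\text{T}}$,
with $(\det\mathbf{U})^2=1-a^2$ and $(\det\mathbf{V})^2=1-b^2$. Its
Frobenius norm and determinant give
\begin{align*}
\lambda_1^2+\lambda_2^2&=\alpha_1^2+\alpha_2^2+2\alpha_1\alpha_2ab,\\
\lambda_1\lambda_2&=\alpha_1\alpha_2\sqrt{(1-a^2)(1-b^2)}.
\end{align*}
(This reduction is familiar for superpositions of two product states
\cite{Wang}.) Put $A=F(z)$ and $B=F(D^2-z)$, so that the overlaps are
$\tanh A$ and $\tanh B$. With
$\kappa=(\alpha_1-\alpha_2)^2/(\alpha_1\alpha_2)\geq0$, division gives
\[
\frac{1}{\rho(1-\rho)}=2+2\cosh(A+B)+\kappa\cosh A\cosh B.
\]
The sum $A+B$ is nonnegative with negative derivative on $(0,D^2/2)$,
so it is positive there and $\cosh(A+B)$ has negative derivative. The
function $G=\log\cosh F$ is convex, so
$\cosh A\cosh B=e^{G(z)+G(D^2-z)}$ has nonpositive derivative. Thus
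the right side exceeds $4$ and has negative derivative. It follows
that $\rho>\frac12$, where $1/(\rho(1-\rho))$ has positive derivative
in $\rho$. Hence $d\rho/dz<0$, which gives
(\ref{eq:signs}).\hfill$\square$

\begin{thebibliography}{12}

\bibitem{SheHu}
X.~Sheng and Y.-H. Hu, ``Maximum likelihood multiple-source
localization using acoustic energy measurements with wireless sensor
networks,'' \emph{IEEE Trans. Signal Process.}, vol.~53, no.~1,
pp.~44--53, 2005.

\bibitem{MeeMitNar}
C.~Meesookho, U.~Mitra, and S.~Narayanan, ``On energy-based acoustic
source localization for sensor networks,'' \emph{IEEE Trans. Signal
Process.}, vol.~56, no.~1, pp.~365--377, 2008.

\bibitem{ChoMit}
S.~Choudhary and U.~Mitra, ``Analysis of target detection via matrix
completion,'' in \emph{Proc. IEEE ICASSP}, 2015, pp.~3771--3775.

\bibitem{ChoKum}
S.~Choudhary, N.~Kumar, S.~Narayanan, and U.~Mitra, ``Active target
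localization using low-rank matrix completion and unimodal
regression,'' arXiv:1601.07254, 2016.

\bibitem{CM17}
J.~Chen and U.~Mitra, ``Rotated eigenstructure analysis for source
localization without energy-decay models,'' arXiv:1701.08174, 2017.

\bibitem{CM19}
J.~Chen and U.~Mitra, ``Unimodality-constrained matrix factorization
for non-parametric source localization,'' \emph{IEEE Trans. Signal
Process.}, vol.~67, no.~9, pp.~2371--2386, 2019. Numbering follows
arXiv:1711.07457.

\bibitem{Zhang}
R.~Zhang, J.~Chen, Y.~Xie, A.~Shapiro, and U.~Mitra, ``Testing rank of
incomplete unimodal matrices,'' arXiv:2101.10515, 2021.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory
of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\bibitem{BHP}
N.~Bissantz, H.~Holzmann, and M.~Pawlak, ``Improving PSF calibration
in confocal microscopic imaging---estimating and exploiting bilateral
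symmetry,'' \emph{Ann. Appl. Stat.}, vol.~4, no.~4, pp.~1871--1891,
2010.

\bibitem{Wedin}
P.-\AA. Wedin, ``Perturbation bounds in connection with singular value
decomposition,'' \emph{BIT}, vol.~12, pp.~99--111, 1972.

\bibitem{CanPla}
E.~J. Cand\`es and Y.~Plan, ``Matrix completion with noise,''
\emph{Proc. IEEE}, vol.~98, no.~6, pp.~925--936, 2010.

\bibitem{Wang}
X.~Wang, ``Bipartite maximally entangled nonorthogonal states,''
arXiv:quant-ph/0102011, 2001.

\end{thebibliography}

\end{document}
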